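# Penalized Likelihood in Biased Estimation: Rigidity Theorems and Finite-Sample Inadmissibility

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask in which models a penalized maximum likelihood (PML) estimator can be made optimal by a good choice of penalty. For iid measurements from a regular identifiable model, we prove two characterizations. First, take one smooth coercive penalty with countably many critical points, weighted in proportion to the sample size. If its PML estimator asymptotically attains the biased Cramér–Rao bound at every parameter value, then the model is an exponential family. Second, on a compact convex parameter set, the PML estimators include every estimator admissible under squared error, at all sample sizes, exactly when the model is an exponential family whose natural parameter is, in dimension two or more, a linear-fractional function of the unknown vector.**

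**We then prove inadmissibility for continuous measurements and compact convex parameter sets. In every regular analytic model that is not an exponential family, a fixed penalty that is smooth near an interior minimizer, with weight at most proportional to the sample size, gives an inadmissible estimator for all large samples. In two classes of models, every nonconstant PML estimator, with any penalty whatsoever, is inadmissible beyond a sample size that depends only on the model. These are the curved exponential families that contain no line segment, and the models satisfying a third-order identifiability condition. Together they cover the full-rank linear model with any non-Gaussian iid noise that has finite Fisher information and a smooth log-density of polynomial growth.**

***Index Terms*—Admissibility, biased estimation, Cramér–Rao lower bound, exponential family, penalized maximum likelihood, regularization.**

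## I. Introduction

Regularization is the usual way of trading bias for variance in signal processing and statistics. Its most common form is penalized maximum likelihood (PML) [1], in which one maximizes the log-likelihood minus a penalty. The likelihood is dictated by the measurement model, so the design effort goes into the penalty. This division of labor presumes that some penalty yields an optimal estimator.

In the linear Gaussian model the presumption is correct, in two senses. The first concerns variance. Hero *et al.* [2] and Eldar [3] developed the uniform Cramér–Rao lower bound (UCRLB), which bounds the variance of all estimators whose bias gradient has at most a given norm. They showed that quadratic penalties attain it in this model. The second concerns mean-squared error (MSE). Gribonval [4], and Gribonval and Machart [5], showed that in Gaussian noise a posterior mean is also a penalized least-squares estimator. On a compact parameter set the posterior means are exactly the admissible estimators, so nothing is lost by searching only over penalties.

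For general models, Eldar [3] derived conditions under which a PML estimator attains the UCRLB asymptotically, and verified them in several examples. This leaves open which models admit such a penalty. The performance of PML at finite sample sizes is posed as an open problem in [3].

In this paper, we determine the models in which each of the two Gaussian properties holds. We also show that, under conditions given below, PML estimators can be improved at every parameter value.

In Section III, we show that asymptotic attainment of the biased Cramér–Rao lower bound (CRLB) at all parameter values, by a single smooth coercive penalty with countably many critical points, forces an exponential family. In Section IV, we characterize the models in which every admissible estimator is a PML estimator. Both results allow discrete or continuous measurements.

Our main results, in Sections V and VI, concern continuous measurements and compact convex parameter sets. In Section V, we prove that no nonconstant PML estimator is admissible once the sample size exceeds a threshold. The threshold is the same for all penalties, which may be nonconvex, nonsmooth, or tuned to the sample size. This holds in curved exponential families that contain no line segment, and in models satisfying a third-order identifiability condition. For the linear model with a smooth noise log-density of polynomial growth, it gives a dichotomy at large sample sizes. With Gaussian noise every admissible estimator is a PML estimator, and with any other noise only the constant ones are. In Section VI, we cover every regular analytic model that is not an exponential family, for a fixed smooth penalty with an interior minimizer and the weights considered in [3]. Section VII quantifies the loss in an example.

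The closest earlier work is that of Gribonval and Nikolova [6]. They characterize the noise models in which the posterior mean is a penalized *least-squares* estimator for *all* priors. We use the model's own likelihood, and in Section V we exclude *each* prior other than a point mass.

It is classical that exact attainment of the CRLB forces an exponential family [7]. Asymptotic attainment ordinarily does not, as maximum likelihood (ML) shows, so the conclusion of Section III is an effect of the penalty. Efron [8], [9] related the information lost by ML and regularized ML to statistical curvature. Higher-order expansions show that bias-adjusted ML is optimal to third order [10] but can be improved beyond that order [11]. Estimators that take values on the boundary of a parameter set are known to be inadmissible under broad conditions [12], but a barrier penalty avoids that obstruction. Finite-sample upper bounds for PML are given in [13]. A MAP estimator can also be a Bayes estimator for a loss that is adapted to the prior [14]. Here the loss is fixed.

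Throughout, vectors are real, $u\cdot v$ is the inner product, and $|u|$ is the Euclidean norm. The symbol $\nabla$ denotes the gradient in the parameter, and $\partial F$ denotes the Jacobian of a map $F$. Smooth means infinitely differentiable. Estimators that agree almost everywhere (a.e.) are identified.

## II. PML Estimators and Admissibility

### A. Model

We estimate $x\in\Theta\subset\mathbb R^m$ from iid measurements $Y=(y_1,\dots,y_N)$ with density $p(y;x)>0$. Let

$$\ell(y;x)=\log p(y;x),\qquad s(y;x)=\nabla\ell(y;x),\qquad L(Y;x)=\sum_{i=1}^N\ell(y_i;x).$$

An estimator $\hat x$ is a *PML estimator* if there is a function $R:\Theta\to(-\infty,\infty]$, not identically infinite, such that for a.e. $Y$

$$\hat x(Y)\in\arg\max_{x\in\Theta}\{L(Y;x)-R(x)\}.\tag{1}$$

The penalty may depend on $N$ and on the model, but not on $Y$. Consider representations

$$\ell(y;x)=\theta(x)\cdot T(y)-A(x)+h(y),\qquad \theta(x)\in\mathbb R^k,\tag{2}$$

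in which $1,T_1,\dots,T_k$ are linearly independent. We call the model a *curved exponential family* if (2) holds for some finite $k$, and an *exponential family* if it holds with $k=m$. The coordinates of $\theta$ are linear combinations of $1$ and of the functions $\ell(y;\cdot)$, so they inherit smoothness and analyticity.

Assumption 1 below is in force in Sections II–VI. The other two are used only where stated.

*Assumption 1:* The function $\ell(y;\cdot)$ is smooth on an open set containing $\Theta$. Distinct points of $\Theta$ give distinct distributions. At each $x\in\Theta$, the score has mean zero and a finite nonsingular covariance $J(x)$.

*Assumption 2:* The supremum of any $x$-derivative of $\ell$, of order zero or more, in absolute value over any compact subset of $\Theta$, has a finite second moment under every $p(\cdot;x_0)$. The function $K(x;x_0)=E_{x_0}\ell(y;x)$ is jointly smooth. Both $K$ and $\int p$ may be differentiated under the integral sign.

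*Assumption 3:* The measurements have a Lebesgue density on a connected open subset of $\mathbb R^d$, and $\ell$ is jointly smooth in $(y,x)$.

In Section III, $\Theta$ is open and connected. Everywhere else, $\Theta$ is compact and convex with nonempty interior.

### B. Admissibility and Monotonicity

An estimator is *inadmissible* if another estimator has no larger MSE at every $x\in\Theta$, and smaller MSE at some $x$. For a probability measure $\pi$ on $\Theta$, let

$$\delta_\pi(Y)=\frac{\int x\,e^{L(Y;x)}\,d\pi(x)}{\int e^{L(Y;x)}\,d\pi(x)}$$

be the posterior mean. The following fact goes back to Wald [15].

*Lemma 1:* An estimator is admissible if and only if it equals $\delta_\pi$ for some $\pi$.

*Proof:* The estimator $\delta_\pi$ is the unique minimizer of the $\pi$-averaged MSE, so it is admissible.

Conversely, an admissible $\hat x$ takes values in $\Theta$, since otherwise projection improves it. The MSE of a $\Theta$-valued estimator is continuous by Scheffé's lemma. Consider the continuous functions that majorize $\mathrm{MSE}(\tilde x)-\mathrm{MSE}(\hat x)$ for some $\Theta$-valued $\tilde x$. They form a convex set that misses the open cone of strictly negative functions. A separating functional is a probability measure $\pi$ for which $\hat x$ minimizes the averaged MSE. □

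We can eliminate the penalty from (1) by summing around a cycle of data sets $Y^0,\dots,Y^r=Y^0$. This gives

$$\sum_{j=0}^{r-1}L(Y^{j+1};\hat x(Y^j))\le\sum_{j=0}^{r-1}L(Y^j;\hat x(Y^j)),\tag{3}$$

which is the cyclic monotonicity of Rockafellar [16] and Rochet [17]. We call $\hat x$ *monotone* if (3) holds for all cycles in some set of full measure. Every PML estimator is monotone, and so is every a.e. limit of monotone estimators.

Under Assumption 3, $\delta_\pi$ is smooth. If it is monotone, then (3) holds for all cycles by continuity. Applying (3) to fine partitions of a closed curve, in both directions, shows that

$$\sum_{i=1}^N\frac{\partial\ell}{\partial y}(y_i;\delta_\pi(Y))\cdot dy_i\quad\text{is a closed differential form.}\tag{4}$$

## III. Asymptotic Attainment of the Biased CRLB

We first consider the setting of [3], in which the penalty is $\beta_NR$ and $\beta_N/N\to\beta_0>0$. We absorb $\beta_0$ into $R$.

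Let Assumption 2 hold and let $R$ be smooth. As in [3], suppose that for each $x_0$ the function $K(\cdot;x_0)-R$ has a unique maximizer $\phi(x_0)$, at which its Hessian $-\Gamma$ is negative definite. Write $s_0=s(y;x_0)$ and $s_\phi=s(y;\phi(x_0))$. By [3, Th. 3 and (80)], the normalized asymptotic covariance $\Sigma$ and the asymptotic bias gradient $D$ of the PML estimator are

$$\Sigma=\Gamma^{-1}\mathrm{Cov}(s_\phi)\Gamma^{-1},\qquad I+D=\Gamma^{-1}\mathrm{Cov}(s_\phi,s_0).\tag{5}$$

The estimator *asymptotically attains the biased CRLB* at $x_0$ if

$$\mathrm{Tr}\,\Sigma=\mathrm{Tr}\big((I+D)J^{-1}(I+D)^T\big).\tag{6}$$

Each UCRLB of [3] minimizes the right side of (6) over a set of matrices containing $D$. Attaining a UCRLB therefore implies (6).

### A. Rigidity

Let $\mathcal S_x$ be the $(m+1)$-dimensional space of functions of $y$ spanned by $1$ and the components of $s(y;x)$. Let $e$ be the residual of the least-squares regression of $s_\phi$ on $\mathcal S_{x_0}$. From (5),

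$$\Sigma-(I+D)J^{-1}(I+D)^T=\Gamma^{-1}\mathrm{Cov}(e)\Gamma^{-1}.\tag{7}$$

Thus (6) holds if and only if

$$\mathcal S_{\phi(x_0)}=\mathcal S_{x_0},\tag{8}$$

which is the vector form of [3, (94)]. Our approach is to iterate (8).

Suppose that (8) holds for all $x_0$, and that $R$ has compact sublevel sets in $\Theta$. Comparing the objective at $\phi(x)$ and at $x$ gives

$$R(\phi(x))+\mathrm{KL}(x\,\|\,\phi(x))\le R(x),\tag{9}$$

where $\mathrm{KL}(x\|x')=K(x;x)-K(x';x)$. By (9), $\phi$ maps compact sets into compact sets. Uniqueness of the maximizer then makes it continuous, and the implicit function theorem makes it smooth.

By (9) again, the orbit $x_{j+1}=\phi(x_j)$ stays in a compact set, and $\mathrm{KL}(x_j\|x_{j+1})\to0$. Any limit point $c$ satisfies $\mathrm{KL}(c\|\phi(c))=0$. Hence $\phi(c)=c$, and so $\nabla R(c)=0$.

All the scores $s(\cdot;x_j)$ have components in the finite-dimensional space $\mathcal S_{x_0}$. Passing to the limit gives $\mathcal S_c=\mathcal S_{x_0}$. If $R$ has at most countably many critical points, then $\mathcal S_x$ takes at most countably many values.

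Let $\Pi_x$ be the orthogonal projection onto $\mathcal S_x$ in $L^2(p(\cdot;c))$. By Assumption 2, $\|\Pi_x-\Pi_c\|$ is continuous on the connected set $\Theta$. It takes countably many values, so it vanishes identically. Thus all scores lie in $\mathcal S_c$. Integrating the score along paths shows that $\ell(\cdot;x)-\ell(\cdot;c)\in\mathcal S_c$, which is (2) with $k=m$.

Conversely, in an exponential family $\mathcal S_x=\mathrm{span}\{1,T_1,\dots,T_m\}$ for all $x$, so (8) always holds. The next theorem collects these conclusions.

*Theorem 1:* Let $\Theta$ be open and connected, and let Assumptions 1 and 2 hold. Let $R$ be smooth, with compact sublevel sets and at most countably many critical points. Suppose that $K(\cdot;x_0)-R$ has a unique, nondegenerate maximizer for each $x_0$. Then the PML estimator asymptotically attains the biased CRLB at every $x_0$ if and only if the model is an exponential family. In any other model, no such penalty attains either UCRLB of [3] at every $x_0$.

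### B. Estimators That Attain the Bounds

The loss (7) is avoidable. Whenever the ML estimator is asymptotically normal and efficient, the delta method shows that $\phi(\hat x^{\rm ML})$ has the same limit as the PML estimator and satisfies (6). This is a nonlinear counterpart of the post-smoothed ML estimator used in tomography [18].

It is also asked in [3] whether a PML estimator can attain the UCRLB for all $N$ outside the linear Gaussian model. Conjugate priors [19] give an elementary positive answer. Take a regular exponential family parameterized by $x=E\,T(y)$, a point $x^*\in\Theta$, and $0<c<1$. The penalty $N(c^{-1}-1)\mathrm{KL}(x^*\|x)$ gives

$$\hat x=\frac cN\sum_iT(y_i)+(1-c)x^*.$$

Its bias gradient is $(c-1)I$ and its covariance is $c^2J^{-1}/N$. It therefore attains the spectral-norm bound [3, (46)] for all $N$ and all $x$.

## IV. Models in Which Penalties Suffice

We now turn to the MSE at finite $N$. A map is *linear-fractional* on $\Theta$ if it has the form

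$$\theta(x)=\frac{Bx+b}{c\cdot x+c_0},\qquad c\cdot x+c_0>0\ \text{ on }\Theta.\tag{10}$$

*Theorem 2:* Let $\Theta$ be compact and convex with nonempty interior, and let Assumption 1 hold. The following are equivalent.

1. For every $N$, every admissible estimator is a PML estimator.
2. The same holds for infinitely many $N$.
3. The model is an exponential family and, if $m\ge2$, its natural parameter has the form (10).

*Proof:* See Appendix A. □

For example, the natural parameter of a Gaussian with unknown mean $a$ and variance $v$ is $(a/v,-1/(2v))$. This is linear-fractional, so penalties suffice for estimating $(a,v)$. They do not suffice, at large $N$, for estimating two Poisson intensities, whose natural parameter is $(\log x_1,\log x_2)$.

## V. Inadmissibility for All Penalties

Theorem 2 shows that PML usually misses some admissible estimators. We now give conditions under which it misses all the nonconstant ones. By Lemma 1, it suffices to prove that a monotone posterior mean is constant.

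### A. Curved Exponential Families

Let Assumption 3 and (2) hold, and put $z=\sum_iT(y_i)$. The partial derivatives of $T$, taken over all $y$, span $\mathbb R^k$. Hence for $N\ge k$, the range of $z$ contains an open set $O$. The posterior mean equals $\Delta(z)$, where

$$\Delta(z)=\frac{\int x\,e^{\theta(x)\cdot z-NA(x)}d\pi(x)}{\int e^{\theta(x)\cdot z-NA(x)}d\pi(x)}.$$

Since $\Theta$ is compact, $\Delta$ is real analytic on all of $\mathbb R^k$, including values of $z$ that cannot be observed.

A PML estimator is locally constant along the normals to the surface $\theta(\Theta)$. If the surface is curved, then neighboring normals meet at a focal point [9]. We show that a posterior mean cannot have this behavior. The argument is of the type used for developable surfaces in [20].

Suppose that $\delta_\pi$ is monotone, and let $r\ge1$ be the maximal rank of $\partial\Delta$. By analyticity, this rank is attained on a dense open set. Since $J$ is nonsingular, $\theta$ is an immersion, so $G=\theta\circ\Delta$ has the same rank as $\Delta$. Shrink $O$ so that $G$ has rank $r$ on $O$ and $\mathcal M=G(O)$ is a connected $r$-dimensional submanifold.

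By (3), $G$ is cyclically monotone on $O$. Its Jacobian $B=\partial G(z)$ is therefore symmetric and nonnegative definite. The range of $B$ is the tangent space of $\mathcal M$, and its kernel is the normal space.

Let $\nu$ be a smooth local normal field on $\mathcal M$, and let $v(z)=\nu(G(z))$. Then $\partial\Delta\,v=0$. Both $\Delta$ and $v$ are thus constant along the integral curves of $v$, so these curves are straight lines. Analyticity of $\Delta$ now gives

$$G(z+\sigma v(z))=G(z)\qquad\text{for all real }\sigma.$$

Differentiating in $z$,

$$\partial G(z+\sigma v)\,(I+\sigma\,\partial\nu\,B)=B.\tag{11}$$

The tangential part of $\partial\nu$ is $-S$, where the shape operator $S$ is symmetric. On the tangent space $B$ is positive definite, so $BS$ is similar to a symmetric operator. If $S\neq0$, then there is a tangent vector $e\ne0$ with $BSe=\lambda e$ for some real $\lambda\neq0$.

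Put $w=\partial\nu\,e$. Then $Bw=-\lambda e$ and $\partial\nu\,Bw=-\lambda w$. At $\sigma=1/\lambda$, the left side of (11) annihilates $w$ but the right side does not. This contradiction shows that every shape operator vanishes. Hence $\mathcal M$ is an open piece of an affine subspace.

If instead $r=0$, then $\Delta$ equals a constant $t$. Since $\theta$ is injective, uniqueness of the Laplace transform gives $(x-t)\,d\pi(x)=0$, so $\pi$ is a point mass. We have proved the following.

*Theorem 3:* Let $\Theta$ be compact and convex, let Assumptions 1 and 3 and (2) hold, and suppose that the range of $\sum_iT(y_i)$ has an interior point, as it does for $N\ge k$. If a PML estimator is admissible and $\partial\Delta$ has maximal rank $r$, then $\theta(\Theta)$ contains an open piece of an $r$-dimensional affine subspace. In particular, if $\theta(\Theta)$ contains no line segment, then every nonconstant PML estimator is inadmissible.

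For a signal observed in additive Gaussian noise, $T(y)=y$, and the theorem applies already at $N=1$.

Compactness cannot simply be dropped. Gaussian linear regression with random regressors is a curved exponential family, and on $\Theta=\mathbb R^m$ its ridge estimator is a posterior mean.

### B. General Models

Without a finite-dimensional sufficient statistic there are no normals to follow. We replace them by derivatives with respect to repeated measurements.

Let Assumption 3 hold. A *probe* is a function $f(x)=\partial\ell(y;x)/\partial y^{(j)}$, specified by a measurement value $y$ and a coordinate $j$. Let $\mathcal V$ be the span of the constants and all probes, and let

$$\mathcal V_t=\{g\in\mathcal V:\nabla g(t)=0\}.$$

The sample space is connected. Hence identifiability implies that $\mathcal V$ separates the points of $\Theta$, and nonsingularity of $J$ implies that the gradients of the probes span $\mathbb R^m$ at each point. By compactness, finitely many probes have spanning gradients throughout $\Theta$. Every list $f=(f_1,\dots,f_k)$ of probes below is assumed to have this property.

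Fix data $Y$ in which $n$ separate measurements are assigned to each probe and placed at its measurement value. Move the $i$th of these measurements by $\epsilon_i$ in the coordinate of its probe. This changes $L(Y;\cdot)$ by a function $F_\epsilon$.

*Lemma 2:* Let $\mathcal E$ be an $n$ times continuously differentiable map, defined near $0$ in some space $C^j(\Theta)$, such that $\mathcal E(F_\epsilon)=0$ for small $\epsilon$. Then $\tau\mapsto\mathcal E(\tau\cdot f)$ vanishes at $\tau=0$, together with its derivatives up to order $n$.

*Proof:* The function $F_\epsilon$ is a sum of terms that each depend on one $\epsilon_i$. Thus, for distinct indices $i_1,\dots,i_r$, the mixed derivative of $\mathcal E(F_\epsilon)$ at $0$ equals the $r$th differential of $\mathcal E$ applied to the corresponding probes. Any list of at most $n$ probes, with repetitions, can be realized by distinct indices. □

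*Lemma 3:* Let $\delta_\pi$ be monotone, and let $Y$ contain $n+1$ measurements for each of $f_1,\dots,f_k$. Let $\mu$ be the posterior at $Y$, let $t$ be its mean, and let $\mathcal W=\mathrm{span}\{1,f_1,\dots,f_k\}$. Then

$$\int(x-t)P(x)\,d\mu(x)=0\tag{12}$$

for every polynomial $P$ of degree at most $n$ in members of $\mathcal W\cap\mathcal V_t$.

*Proof:* Write $E_F$ and $\mathrm{Cov}_F$ for moments under the probability measure proportional to $e^F\mu$. For $a\ne b$, reserve one measurement for probe $a$ and one for probe $b$. The derivative of $\delta_\pi$ in the latter is the posterior covariance of $x$ and $f_b$. Apply (4) to these two coordinates, after moving the unreserved measurements. It states that

$$\mathcal E_{ab}(F)=\nabla f_a(E_Fx)\cdot\mathrm{Cov}_F(x,f_b)-\nabla f_b(E_Fx)\cdot\mathrm{Cov}_F(x,f_a)$$

vanishes at $F=F_\epsilon$. By Lemma 2, $\mathcal E_{ab}(\tau\cdot f)=O(|\tau|^{n+1})$. This is trivially true for $a=b$ as well.

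Take $g=\tau\cdot f$ with $\nabla g(t)=0$, and put $t(\sigma)=E_{\sigma g}x$. Summing $\tau_b\,\mathcal E_{ab}(\sigma g)$ over $b$ gives

$$\nabla f_a(t(\sigma))\cdot t'(\sigma)=\nabla g(t(\sigma))\cdot\mathrm{Cov}_{\sigma g}(x,f_a)+O(|\sigma|^{n+1}).$$

The vectors $\nabla f_a$ span $\mathbb R^m$, and $\nabla g(t)=0$. Therefore

$$|t'(\sigma)|\le C|t(\sigma)-t|+C|\sigma|^{n+1}.$$

By Gronwall's inequality, $t(\sigma)-t=O(|\sigma|^{n+2})$. The same bound holds for $\int(x-t)e^{\sigma g}d\mu$, which proves (12) for $P=1,g,\dots,g^n$. Polarization gives the general case. □

To exploit (12), we look for a vector of polynomials that points away from $t$ everywhere on $\Theta$. The following condition provides one.

*Assumption 4:* For each $t\in\Theta$:

- a) $\mathcal V_t$ separates the points of $\Theta$.
- b) The space of second-order Taylor polynomials at $t$ of members of $\mathcal V$ has a dimension that does not depend on $t$.
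- c) There is $g\in\mathcal V^m$ with $g(x)=O(|x-t|^3)$ and $(x-t)\cdot g(x)\ge c|x-t|^4$ near $t$, for some $c>0$.

By linear duality, a) says that no log-likelihood ratio $\ell(\cdot;x)-\ell(\cdot;x')$ with $x\ne x'$ lies in $\mathcal S_t$. Conditions b) and c) hold whenever $1$ and the distinct partial derivatives of $\ell(y;t)$ in $t$, of orders one to three, are linearly independent functions of $y$. Indeed, $\mathcal V$ then realizes every cubic Taylor polynomial, and we may take $g=|x-t|^2(x-t)+O(|x-t|^4)$.

*Theorem 4:* Let $\Theta$ be compact and convex, and let Assumptions 1, 3, and 4 hold. There is an $N_0$, depending only on the model and $\Theta$, such that for $N\ge N_0$ every nonconstant PML estimator is inadmissible.

*Proof:* Fix $t_0\in\Theta$. Choose a finite-dimensional subspace of $\mathcal V$ that contains the components of $g$ in c) and realizes all the Taylor polynomials in b) at $t_0$. By b), its second-order Taylor map has constant rank near $t_0$. Hence $g$ extends to a continuous family $g^t$ with $g^t(x)=O(|x-t|^3)$. The quartic part of $(x-t)\cdot g^t(x)$ remains positive definite. Thus there are $c,\eta>0$ such that, for all $t$ near $t_0$,

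$$(x-t)\cdot g^t(x)\ge c|x-t|^4\qquad\text{when }|x-t_0|\le2\eta.\tag{13}$$

By a) and the Stone–Weierstrass theorem, polynomials in members of $\mathcal V_{t_0}$ are dense in $C(\Theta)$. Choose such a polynomial $\chi$, and a vector $Q$ of such polynomials, with $\chi(t_0)=0$ and

$$|\chi|<\tfrac12\ \text{ if }|x-t_0|\le\eta,\qquad \chi>2\ \text{ if }|x-t_0|\ge2\eta,\qquad (x-t_0)\cdot Q>0\ \text{ if }|x-t_0|\ge\eta.$$

For $t$ near $t_0$, correct each generator of these polynomials by a small combination of $m$ fixed probes, so that it lies in $\mathcal V_t$. After subtracting a small constant from the first polynomial, we obtain $\chi^t$ and $Q^t$ with $\chi^t(t)=0$. They satisfy the same strict inequalities, with $(x-t)\cdot Q^t$ in the last one. Since $\nabla\chi^t(t)=0$, we also have $|\chi^t(x)|\le C|x-t|^2$. Set

$$P^t=g^t+(\chi^t)^{2q}Q^t.$$

Consider the contribution of the second term to $(x-t)\cdot P^t(x)$.

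- For $|x-t_0|\le\eta$, it is at most $C4^{-q}|x-t|^5$ in absolute value.
- For $\eta\le|x-t_0|\le2\eta$, it is nonnegative.
- For $|x-t_0|\ge2\eta$, it is at least $c'4^q$, with $c'>0$.

Together with (13), this shows that for one large $q$ and all $t$ near $t_0$,

$$(x-t)\cdot P^t(x)>0\qquad\text{for all }x\in\Theta,\ x\neq t.\tag{14}$$

Finitely many such neighborhoods cover $\Theta$. Hence a single list of $k$ probes and a single degree $n$ provide (14) for every $t\in\Theta$.

Let $N_0=k(n+1)$ and $N\ge N_0$. If $\delta_\pi$ is monotone, then Lemma 3 gives $\int(x-t)\cdot P^t\,d\mu=0$. By (14), $\mu$ is a point mass, and hence so is $\pi$. □

### C. Application to the Linear Model

*Corollary 1:* Let each measurement have the form $y=Hx+w$, where $H$ has full column rank and $x$ lies in a compact convex set with nonempty interior. Let the entries of $w$ be iid with density $e^{-\rho}$ and finite Fisher information, where $\rho$ is smooth and has at most polynomial growth.

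1. If the noise is Gaussian, then for every $N$, every admissible estimator is a PML estimator.
2. Otherwise, there is an $N_0$ such that for $N\ge N_0$, no nonconstant admissible estimator is a PML estimator.

*Proof:* The first claim follows from Theorem 2. For the second, let $h_j$ be the rows of $H$.

Suppose first that the translates of $\rho$ span a finite-dimensional space, so that (2) holds. If a monotone posterior mean is nonconstant, then Section V-A gives a regular arc in $\Theta$ along which $\theta$ moves on a straight line. The scores along this arc lie in the span of $1$ and one fixed function of $y$.

Choose $j$ such that $h_j\cdot x$ varies along the arc, and fix the other coordinates of $y$. An interval of translates of $\rho'$ then lies in a two-dimensional space containing $1$. Hence $\rho''=\alpha\rho'+\beta$. Polynomial growth forces $\alpha=0$, so the noise is Gaussian.

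Now suppose that the translates span an infinite-dimensional space. Then $\rho$ satisfies no linear differential equation with constant coefficients. By duality, the span of $1$ and the functions $\rho'(u-\cdot)$ realizes every cubic Taylor polynomial at every point of $\mathbb R$. The space in Assumption 4b) is therefore spanned by $1$, $h_j\cdot(x-t)$, and $(h_j\cdot(x-t))^2$. Condition c) holds with

$$g=\sum_jh_j\,(h_j\cdot(x-t))^3+O(|x-t|^4).$$

If a) fails at $x\neq x'$, choose $j$ such that $a=h_j\cdot x$ differs from $b=h_j\cdot x'$. By duality, there is a constant $c$ with

$$\rho'(u-a)-\rho'(u-b)=c\,\rho''(u-h_j\cdot t)\qquad\text{for all }u.$$

If $c=0$, then $\rho'$ is periodic and $e^{-\rho}$ is not integrable. If $c\ne0$, then the Fourier transform of the tempered distribution $\rho'$ is supported on the real zeros of

$$e^{-i\omega a}-e^{-i\omega b}-ic\,\omega e^{-i\omega h_j\cdot t}.$$

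These zeros are isolated and bounded, hence finite in number. Thus $\rho'$ is an exponential polynomial, contrary to our supposition. Assumption 4 therefore holds, and Theorem 4 applies. □

### D. Persistence of the Loss in High Dimension

The gap cannot be closed by a sequence of penalties. Nor is it reduced by penalizing many independent problems jointly.

*Corollary 2:* Consider the setting of Theorem 3 with no line segment, of Theorem 4, or of part 2 of Corollary 1, with $N$ as required there. Let $\pi$ be any prior other than a point mass. Then there is $\kappa>0$ with the following property. For every $M$, given $M$ independent copies of the problem with parameters drawn independently from $\pi$, every PML estimator with any joint penalty on $\Theta^M$ has a Bayes MSE exceeding the minimum by at least $\kappa M$.

*Proof:* For $M=1$, the excess is $E|\hat x-\delta_\pi|^2$. If its infimum $\kappa$ over PML estimators were zero, then $\delta_\pi$ would be an a.e. limit of PML estimators, and hence monotone. The proofs above would then make $\pi$ a point mass.

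For general $M$, fix the data of all copies but one, and maximize (1) over their parameters. For a.e. choice of these data, the remaining component is a PML estimator for a single copy. Each component therefore contributes at least $\kappa$. □

## VI. Inadmissibility in Analytic Models

We now return to penalties of the form $\beta_NR$, as in [3]. For these, analyticity replaces the structural conditions of Section V.

*Theorem 5:* Let $\Theta$ be compact and convex, and let Assumptions 1–3 hold. Let $\ell(y;\cdot)$ be real analytic on a connected open set containing $\Theta$. Let $R:\Theta\to(-\infty,\infty]$ attain its minimum at an interior point, near which it is smooth. Let $\beta_N>0$ with $\beta_N=O(N)$.

If the model is not an exponential family, then for all sufficiently large $N$, every PML estimator with penalty $\beta_NR$ is inadmissible.

Conversely, in an exponential family with $\theta(x)=x$, there is such an $R$ for which the PML estimator with $\beta_N=N$ is admissible for every $N$.

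*Proof:* See Appendix B. □

The proof distinguishes two cases. If second-order Taylor polynomials determine the third-order ones within $\mathcal V$, then the model is a curved exponential family and Theorem 3 applies. Otherwise, some member of $\mathcal V$ begins with a nonzero cubic form $C$. Euler's identity then produces a polynomial for which the integrand in (12), summed over components, has the leading term $3C^2$. Its integral cannot vanish.

## VII. Example

We now illustrate the size of the loss. Let $x$ lie in a compact interval, and let

$$y=\theta(x)+\sigma w,\qquad w\sim\mathcal N(0,I),\qquad N=1,$$

with $\theta$ smooth. Let $x$ have a prior $\pi$ with mean $t$. Put $c=\mathrm{Cov}(\theta(x),x)$ and $g=\theta'(t)$, and assume that $g\neq0$. Define the *gain* of an estimator as $\mathrm{Var}(x)-E(\hat x-x)^2$.

*Proposition 1:* As $\sigma\to\infty$, a linear estimator has gain $(|c|^2+o(1))/\sigma^2$. Uniformly over all penalties, the gain of a PML estimator is at most

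$$\frac1{\sigma^2}\left(\frac{\max(c\cdot g,0)^2}{|g|^2}+o(1)\right).\tag{15}$$

*Proof:* The first claim follows by direct computation for $\hat x=t+c\cdot(y-E\theta(x))/\sigma^2$.

For the second, put $z=y/\sigma$ and let $\gamma$ be the standard Gaussian law. Let $\lambda_x(z)$ be the density of $z$ given $x$ with respect to $\gamma$, and let $q=\int\lambda_x\,d\pi$. In every $L^p(\gamma)$ with $p<\infty$,

$$q^{\pm1}\to1,\qquad \sigma\int(x-t)\lambda_x\,d\pi\to c\cdot z.$$

Put $u=\sigma(\hat x-t)$, $\|u\|^2=\int u^2q\,d\gamma$, and $a=\int uz\,d\gamma$. By the Cauchy–Schwarz inequality,

$$\sigma^2\,\mathrm{gain}=2a\cdot c-\|u\|^2+o(\|u\|),\qquad |a|\le(1+o(1))\|u\|.\tag{16}$$

We may assume that the gain is nonnegative, so that $\|u\|$ is bounded.

For a PML estimator, the maximum in (1) is, up to a term free of $x$, a convex Lipschitz function of $z$ with gradient $\theta(\hat x)/\sigma$ a.e. By Gaussian integration by parts, the matrix

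$$\sigma\int(\theta(\hat x)-\theta(t))z^T\,d\gamma$$

is symmetric and nonnegative definite. Since $|u|\le C\sigma$, we have $\sigma(\theta(\hat x)-\theta(t))=gu+O(\sigma^{-1/2}|u|^{3/2})$. By Hölder's inequality, the matrix equals $ga^T+o(1)$. Every limit point of $a$ is thus a nonnegative multiple of $g$. Maximizing $2a\cdot c-|a|^2$ over these multiples gives (15). □

Consider now the estimation of the frequency of a sinusoid with known amplitude and phase, for which

$$\theta(x)=(\cos jx,\ \sin jx)_{j=1}^n.$$

This curve lies on a sphere, so it contains no line segment. By Theorem 3, on any compact frequency interval shorter than a period, every nonconstant PML estimator is inadmissible at every noise level.

Proposition 1 does not require identifiability, so we may take $x$ uniform on a full period centered at $0$. The nonzero entries of $c$ and $g$ are then $(-1)^{j+1}/j$ and $j$, respectively. For even $n$, we have $c\cdot g=0$. Hence, as the signal-to-noise ratio tends to zero, the best PML estimator realizes a vanishing fraction of the gain of a linear estimator.

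## VIII. Conclusion

We identified the regular models in which PML retains its two Gaussian optimality properties. For the penalties of Theorem 1, asymptotic attainment of the biased CRLB at all parameter values characterizes exponential families. Containing all admissible estimators requires in addition, for vector parameters, a linear-fractional natural parameter.

For continuous measurements and compact convex parameter sets, we proved that the penalties of Theorem 5 are eventually inadmissible in every regular analytic model that is not an exponential family. Under the conditions of Theorems 3 and 4, the same is true of all nonconstant PML estimators at once. In such models, an optimal estimator requires a change in the data term or a step beyond maximization.

Several questions remain. We have not proved the statement about all penalties for every analytic model, and Sections V and VI do not cover discrete measurements. The sample-size thresholds in Theorems 4 and 5 and the constant in Corollary 2 are not explicit. It would also be interesting to classify the exceptions, such as ridge regression with random regressors, that arise on unbounded parameter sets.

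## Appendix A: Proof of Theorem 2

Clearly 1) implies 2).

*Proof that 3) implies 1):* Let $z=\sum_iT(y_i)$, and write the posterior mean as $\Delta(z)$. We first show that $\theta(\Delta(z))$ is the gradient of a convex function $\Phi(z)$. Under (10), this holds with

$$\Phi(z)=\log\int(c\cdot x+c_0)\,e^{\theta(x)\cdot z-NA(x)}\,d\pi(x).$$

For $m=1$, the function $\theta$ is strictly monotone, and we may take it to be increasing. Then $\Delta'=\mathrm{Cov}(x,\theta(x))\ge0$ under the posterior. Hence $\theta\circ\Delta$ is nondecreasing and has a convex primitive.

Let $R(x)=\Phi^*(\theta(x))-NA(x)$, where $\Phi^*$ is the convex conjugate. Up to a term free of $x$, the objective in (1) is $\theta(x)\cdot z-\Phi^*(\theta(x))$. This is at most $\Phi(z)$, with equality at $x=\Delta(z)$. Lemma 1 completes the proof.

*Proof that 2) implies 3):* Let $\mathcal L$ be the support of the law of $\ell(y;\cdot)$ in the separable space $C^1(\Theta)$. Fix an $N$ for which every posterior mean is monotone. A posterior mean depends continuously on the $N$ log-likelihood functions. Hence (3), for cycles of length two, holds for all configurations in $\mathcal L^N$.

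Let $f=\sum_{i=1}^q(\ell_i-\ell_i')$, with $\ell_i,\ell_i'\in\mathcal L$. Take $a,b\in\Theta$ with $f(a)>f(b)$, and let $t$ lie strictly between them. Form two configurations that contain $M=\lfloor N/q\rfloor$ copies of each $\ell_i$ and of each $\ell_i'$, respectively, and are padded identically. Their log-likelihoods differ by $Mf$.

Choose a prior on $\{a,b\}$ whose posterior mean at the second configuration is $t$. Let $t_N$ be its posterior mean at the first. The posterior odds of $a$ differ by the factor $e^{M(f(a)-f(b))}$, so $t_N\to a$ along the given sequence of sample sizes. By (3), $f(t_N)\ge f(t)$. Hence

$$f(t)\le\max\{f(a),f(b)\}.\tag{17}$$

If (17) failed with $f(a)=f(b)$, we could move $a$ toward $t$ until $f(b)<f(a)<f(t)$, contradicting the case just proved. So (17) holds for all $a$ and $b$.

By scaling and rational approximation, (17) extends to the linear span $\mathcal U$ of the constants and the differences of members of $\mathcal L$. Consequently, any vector $F$ of members of $\mathcal U$ maps each segment $[a,b]$ into $[F(a),F(b)]$.

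Fix an interior point $x_0$. Since $J(x_0)$ is nonsingular, there is $\theta\in\mathcal U^m$ with $\partial\theta(x_0)$ invertible. Let $f\in\mathcal U$, and take any simplex in $\Theta$ that has $x_0$ in its interior. The map $(\theta,f)$ sends this simplex into the convex hull of $m+1$ points of $\mathbb R^{m+1}$, and hence into a hyperplane.

Thus $f$ is an affine function of $\theta$ on the simplex, with coefficients determined by $f(x_0)$ and $\nabla f(x_0)$. Such simplices cover $\Theta$. Therefore $\mathcal U=\mathrm{span}\{1,\theta_1,\dots,\theta_m\}$, which gives (2) with $k=m$.

Nonsingularity of $J$ now makes $\partial\theta$ invertible everywhere. If $\theta(a)=\theta(b)$, then $\theta$ is constant on $[a,b]$, so $a=b$. Thus $\theta$ is injective and maps segments onto segments.

We use the local form of the fundamental theorem of projective geometry [21]: for $m\ge2$, an injective map from a convex open subset of $\mathbb R^m$ into $\mathbb R^m$ that maps segments onto segments is an invertible linear-fractional map. Its numerator and denominator have no common zero. Since $\theta$ is bounded, the denominator does not vanish on the boundary of $\Theta$ either. This proves (10). □

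## Appendix B: Proof of Theorem 5

We begin with the converse. Let $\Lambda(z)=\log\int_\Theta e^{x\cdot z}dx$ and $R=\Lambda^*-A$. This penalty is smooth in the interior and tends to infinity at the boundary, so it has an interior minimizer. With $\beta_N=N$, the PML estimator is the gradient of $\Lambda$ at $z/N$, where $z=\sum_iT(y_i)$.

Let $\nu_N$ be the law of the average of $N$ independent uniform points of $\Theta$. Its Laplace transform is proportional to $e^{N\Lambda(z/N)}$. The PML estimator is therefore the posterior mean for $\pi\propto e^{NA}\nu_N$, and it is admissible.

For the main assertion, suppose that a PML estimator is admissible for infinitely many $N$. Pass to a subsequence along which $\beta_N/N\to\beta\ge0$. By Lemma 1, each of these estimators is a posterior mean, for a prior that may depend on $N$. We show that the model is an exponential family.

### A. Choice of Data

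Let $x^*$ be the interior minimizer, and normalize $R(x^*)=0$. The function $K(\cdot;x^*)-\beta R$ is stationary at $x^*$, with Hessian $-J-\beta\nabla^2R\prec0$. For $x_0$ near $x^*$, the function $K(\cdot;x_0)-\beta R$ is therefore strongly concave on a fixed ball around $x^*$, with an interior maximizer $\phi(x_0)$. The Jacobian

$$\partial\phi(x^*)=(J+\beta\nabla^2R)^{-1}J$$

is invertible, so these maximizers fill an open set $U$. By identifiability and compactness, we may also assume that outside the ball $K(\cdot;x_0)$ is below $K(x^*;x_0)$ by a fixed positive amount.

Given $t_*=\phi(x_0)\in U$, Assumption 2 and the strong law of large numbers provide a data sequence for which $L/N\to K(\cdot;x_0)$ uniformly on $\Theta$, with all derivatives. Replacing a fixed number of measurements by the measurement values of probes does not affect this convergence.

Since $R\ge0$, for large $N$ the function

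$$\Psi_N=(L-\beta_NR)/N$$

has a unique maximizer $t=t_N$, and $t_N\to t_*$. Its derivatives near $t$ are bounded uniformly in $N$, and $\Sigma_N=(-\nabla^2\Psi_N(t))^{-1}$ converges to some $\Sigma_*\succ0$. For each such $N$, the maximizer remains unique and depends smoothly on the data in a neighborhood of $Y$. It therefore equals the posterior mean throughout that neighborhood.

Shrink $U$ to a ball on which the space of second-order Taylor polynomials of $\mathcal V$ has constant dimension. This is possible because the dimension is bounded and lower semicontinuous. Shrinking further, choose $w_1,\dots,w_r\in\mathcal V$ whose Taylor polynomials form a basis of this space at every point of $U$.

### B. First Case

Suppose that at every point of $U$, each member of $\mathcal V$ whose derivatives of orders zero to two vanish also has vanishing third derivatives.

For $f\in\mathcal V$, there are smooth coefficients $c_i(t)$ such that

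$$\partial^\alpha f(t)=\sum_ic_i(t)\,\partial^\alpha w_i(t)\tag{18}$$

for all multi-indices $|\alpha|\le2$. By our supposition, (18) also holds for $|\alpha|=3$. Differentiating (18) then gives $\sum_i\nabla c_i\,\partial^\alpha w_i=0$ for $|\alpha|\le2$, so the $c_i$ are constant.

Thus $\mathcal V$ is finite-dimensional on $U$. Integrating in $y$, so is the span of the differences $\ell(y;\cdot)-\ell(y';\cdot)$. By analyticity, this span is finite-dimensional on $\Theta$, so (2) holds.

Include $k$ measurements in $Y$ at which $z=\sum_iT(y_i)$ is a submersion. Differentiating the stationarity equation gives $\partial\Delta=N^{-1}\Sigma_N(\partial\theta)^T$, which has rank $m$. By Section V-A, $\theta$ maps an open subset of $\Theta$ into an $m$-dimensional affine subspace. By analyticity it maps all of $\Theta$ into that subspace, and the model is an exponential family.

### C. Second Case

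Otherwise, at some $t_*\in U$, there is a member of $\mathcal V$ whose Taylor expansion begins with a nonzero cubic form. We show that this is impossible.

Subtracting a combination of the $w_i$, we extend this function to a smooth family $g^t$, for $t$ near $t_*$, with

$$g^t(x)=C_t(x-t)+O(|x-t|^4),$$

where $C_t$ is a cubic form and $C_{t_*}\ne0$. Let $g^t_a=-\partial g^t/\partial t_a$. Differentiating the identities $\partial^\alpha g^t(t)=0$, $|\alpha|\le2$, with respect to $t_a$ gives

$$g^t_a(x)=(\partial_aC_t)(x-t)+O(|x-t|^3).$$

Both $g^t$ and $g_a^t$ lie in $\mathcal V_t$, and in a fixed finite-dimensional subspace of $\mathcal V$. By Euler's identity, uniformly on $\Theta$,

$$\sum_a(x_a-t_a)\,g^t_a(x)\,g^t(x)=3C_t(x-t)^2+O(|x-t|^7).\tag{19}$$

Choose probes $f=(f_1,\dots,f_k)$ that, together with $1$, span a space containing this subspace. Since $\mathcal V$ separates points and tangent vectors, we may enlarge the list so that $f$ embeds a neighborhood of $\Theta$ in $\mathbb R^k$. Approximating a smooth left inverse of $f$ gives a polynomial map $Q$ with $\|\partial(Q\circ f)-I\|\le1/2$ on $\Theta$. By convexity,

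$$(x-t)\cdot\big(Q(f(x))-Q(f(t))\big)\ge\tfrac12|x-t|^2.\tag{20}$$

Let $n=7\deg Q$, and use the data of part A with $n+1$ measurements for each probe. Let $E$ denote expectation under the posterior, whose mean is $t=t_N$. Lemma 3 and (19) give

$$3E\,C_t(x-t)^2=O(E|x-t|^7).\tag{21}$$

The prior is arbitrary, so a Laplace approximation of the posterior is not available. We instead derive its moments from the PML equation.

Let $t(\tau)$ be the mean of the posterior tilted by $e^{\tau\cdot f}$. Apply Lemma 2 to the map $F\mapsto\nabla(N\Psi_N+F)(E_Fx)$ on $C^{n+2}(\Theta)$. It shows that

$$\nabla\Psi_N(t(\tau))+\sum_j\frac{\tau_j}N\nabla f_j(t(\tau))$$

vanishes at $\tau=0$, together with its derivatives up to order $n$. Implicit differentiation yields

$$\partial t(0)=N^{-1}\Sigma_N\,\partial f(t)^T,\qquad \partial^\alpha t(0)=O(N^{-|\alpha|})\quad(1\le|\alpha|\le n).\tag{22}$$

Comparing Taylor coefficients in $E[(x-t(\tau))e^{\tau\cdot f}]=0$ gives, for every polynomial $P$ of degree at most $n$,

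$$E[(x-t)P(f)]=\sum_{1\le|\alpha|\le n}\frac{\partial^\alpha t(0)}{\alpha!}\,E[(\partial^\alpha P)(f)].\tag{23}$$

Put $q=Q-Q(f(t))$, apply (23) to the components of $q|q|^6$, and take the trace. Let $\varrho=(E|x-t|^8)^{1/8}$. By (20), (22), and Hölder's inequality,

$$\varrho^8\le C\sum_{j=1}^7N^{-j}\varrho^{7-j}.$$

Thus $\varrho^{j+1}\le C'N^{-j}$ for some $j\ge1$, and so

$$\varrho=O(N^{-1/2}).\tag{24}$$

Next, let $B$ be a bounded left inverse of $\partial f(t)$, so that $B(f(x)-f(t))=x-t+O(|x-t|^2)$. Let $G$ be a monomial of degree at most five, and apply (23) to $P(f)=G(B(f-f(t)))$. With $\xi=\sqrt N(x-t)$, equations (22) and (24) give

$$E[\xi\,G(\xi)]=\Sigma_N\,E[\nabla G(\xi)]+O(N^{-1/2}).$$

This is the Gaussian moment recursion. The moments of $\xi$ up to order six therefore converge to those of $Z\sim\mathcal N(0,\Sigma_*)$.

Multiply (21) by $N^3$. The left side tends to $3E\,C_{t_*}(Z)^2>0$, while the right side is $O(N^{-1/2})$ by (24). This contradiction rules out the second case and completes the proof. □
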